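\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsthm, amsmath, amssymb}
\usepackage[colorlinks=true, allcolors=blue]{hyperref}
\usepackage[margin=1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Bin}{\operatorname{Bin}}

\begin{document}

\title{Tree trace reconstruction by counting children}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In tree trace reconstruction, the labels of a tree of known shape must be recovered from independent copies of the tree with randomly deleted nodes. Brailovskaya and R\'acz~\cite{BR} used subtraces and multivariate complex analysis to reconstruct complete $k$-ary trees from $\exp(\mathcal{O}(k\log_k n))$ traces, and extended this bound to further tree topologies and to a second deletion model. We prove all of their theorems by one short argument: if every node along a path in a subtrace still has its full number of children, then the path is in its original position, and its labels can simply be copied. The argument also covers trees whose degrees vary within a level. A separate short argument removes their restriction on the deletion probability.
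\end{abstract}

\section{Introduction}\label{sec:intro}

A \emph{trace} of a binary string is the subsequence that remains after each bit is deleted independently with probability $q$. The trace reconstruction problem~\cite{Lev,BKKM} asks how many independent traces are needed to recover an unknown string of length $n$. De, O'Donnell, and Servedio~\cite{DOS} and Nazarov and Peres~\cite{NP} obtained the upper bound $\exp(\mathcal{O}(n^{1/3}))$ by complex analysis, and Chase~\cite{Chase} lowered it to $\exp(\widetilde{\mathcal{O}}(n^{1/5}))$. Recently, Burudgunte, Valiant, and Wang~\cite{BVW} gave a quasipolynomial upper bound.

Davies, R\'acz, and Rashtchian~\cite{DRR} posed the corresponding problem for trees. By a reduction of Maranzatto~\cite{Mar}, upper bounds for strings carry over to all trees in their models. Branching can help, however: complete trees of bounded degree need only polynomially many traces, which does not follow from the bounds for strings. The purpose of this paper is to give a simple explanation of this fact and of its generalizations in~\cite{BR}.

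Let $X$ be a rooted tree in which the children of each node are ordered from left to right, and whose $n$ non-root nodes carry binary labels. The shape of $X$ and the deletion probability $q<1$ are known, and the labels are not. We say that a number of traces \emph{suffices} if some algorithm uses them to recover every labeling with probability tending to $1$ as $n\to\infty$. To form a trace, mark each non-root node independently with probability $q$, and call the unmarked nodes \emph{retained}. Then apply one of the following rules.

\begin{itemize}
\item \textbf{Tree Edit Distance (TED) deletion model~\cite{DRR}:} The trace consists of the retained nodes. Each of them, other than the root, is attached to its nearest retained proper ancestor. Siblings are ordered as in the preorder traversal of $X$.
\item \textbf{All-Or-Nothing (AON) deletion model~\cite{BR}:} Each marked node is removed together with all of its descendants.
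\end{itemize}

The first bound for complete trees of every degree was proved combinatorially.

\begin{theorem}[{\cite[Theorem~4]{DRR}}]\label{thm:DRR}
For every $q<1$ there is $C=C(q)$ such that, for all $k\ge2$, $\exp(Ck\log_k n)$ TED traces suffice for the complete $k$-ary tree.
\end{theorem}

Let $d$ be the depth of $X$, and let $k_{\min}$ and $k_{\max}$ be the least and greatest numbers of children of a non-leaf node. Call $X$ \emph{level-regular} if nodes on the same level have equally many children. The main result of Brailovskaya and R\'acz is the following.

\begin{theorem}[{\cite[Theorems~2 and~3]{BR}}]\label{thm:BR}
Let $c$ be a positive integer and let $q<\frac{c}{c+1}$. There is $C=C(c,q)$ such that $\exp(Ck_{\max}\log_{k_{\min}}n)$ TED traces suffice for every level-regular tree with $k_{\min}>c$. In particular, $\exp(Ck\log_k n)$ TED traces suffice for the complete $k$-ary tree whenever $k>c$.
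\end{theorem}

Our proof has no use for level-regularity, so we state the result without it.

\begin{theorem}\label{thm:main}
Let $c$ be a positive integer and let $q<\frac{c}{c+1}$. There is $C=C(c,q)$ such that $\exp(Ck_{\max}d)$ TED traces suffice for every tree that has $k_{\min}>c$ and all of its leaves on level $d$. The algorithm never outputs a wrong label, and it outputs all labels with probability at least $1-ne^{-n}$.
\end{theorem}

Theorem~\ref{thm:BR} follows at once: a level-regular tree has all of its leaves on level $d$, and there are at least $k_{\min}^d$ of them, so $d\le\log_{k_{\min}}n$. Theorem~\ref{thm:main} also answers the closing question of~\cite{BR}, on trees with all leaves on one level, under that paper's assumptions on $q$ and $k_{\min}$. The same argument gives the remaining theorem of~\cite{BR}.

\begin{theorem}[{\cite[Theorem~4]{BR}}]\label{thm:aon}
For every $q<1$ there is $C=C(q)$ such that $\exp(Ck_{\max}d)$ AON traces suffice for every tree.
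\end{theorem}

The proof combines two existing ideas. The first, from~\cite[Section~2.1]{DRR}, is to walk down a trace towards a target and give up on meeting a node with the wrong number of children. In the Left-Propagation model of~\cite{DRR}, where a node never gains children, labels can be read directly in this way~\cite[Theorem~6]{DRR}. In a TED trace a node can both gain and lose children, so the walk can go astray. The proof of Theorem~\ref{thm:DRR} therefore also tests the heights of the children in the lowest levels, shows that a walk passing this test is correct with conditional probability at least $2/3$, and takes a majority vote.

The second idea, from~\cite{BR}, is the \emph{subtrace}, which keeps only the paths of the trace that reach level $d$. There it is padded with zeros and encoded in a multivariate generating function. The proof of Theorem~\ref{thm:BR} computes the mean of this function, bounds it using the maximum modulus principle, and compares all pairs of labelings using a Chernoff bound.

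Our observation is that the walk should be run in the subtrace, which amounts to testing heights on every level. A node never gains children in the subtrace, so the walk cannot err, and one success per leaf is enough. No error analysis, generating function, or concentration inequality is needed. The only estimate shared with~\cite{BR} is the survival bound for a supercritical branching process, which we prove in a few lines.

For completeness, we also show how to remove the restriction on $q$ from Theorem~\ref{thm:BR}. This takes a different argument, on which the proofs of Theorems~\ref{thm:BR}--\ref{thm:aon} do not depend.

\begin{theorem}\label{thm:allq}
For every $q<1$ there is $C=C(q)$ such that $\exp(C(k_{\max}+\log n))$ TED traces suffice for every level-regular tree with $k_{\min}\ge2$.
\end{theorem}

Since $k_{\max}+\log n\le 2k_{\max}\log_{k_{\min}}n$, this recovers Theorem~\ref{thm:DRR} as well. The bound is polynomial in $n$ whenever $k_{\max}=\mathcal{O}(\log n)$.

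Section~\ref{sec:prelims} fixes notation and defines subtraces. Section~\ref{sec:main} proves Theorem~\ref{thm:main}, and hence Theorem~\ref{thm:BR}. Section~\ref{sec:other} proves Theorems~\ref{thm:aon} and~\ref{thm:allq}, and Section~\ref{sec:conclusion} ends with a question.

\section{Preliminaries}\label{sec:prelims}

We write $p:=1-q$. Rounding a number of traces up to an integer only changes the constant $C$, so we do not mention it again.

\textbf{Tree terminology.}
The \emph{level} of a node is its distance from the root, and the \emph{depth} $d\ge1$ is the largest level. We write $k(u)$ for the number of children of $u$ in $X$, and call $u$ a \emph{leaf} if $k(u)=0$. A \emph{complete $k$-ary tree} is a level-regular tree with $k_{\min}=k_{\max}=k$. For a node $v$ on level $\ell$, let $v_0,v_1,\ldots,v_\ell=v$ be the path to $v$ from the root, and let $a_j(v)$ be the number of siblings to the left of $v_{j+1}$ in $X$. Level $\ell$ has at most $k_{\max}^\ell$ nodes, so
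\begin{equation}\label{eq:size}
n\le(1+k_{\max})^d\le e^{k_{\max}d}.
\end{equation}

\textbf{Prunings and subtraces.}
A \emph{pruning} of $X$ is a connected subgraph that contains the root, with the labels and sibling order inherited from $X$. In the analysis we identify nodes of a trace or pruning with the nodes of $X$ from which they came. The algorithm sees only an ordered labeled tree.

Suppose that all leaves of $X$ are on level $d$, and let $Y$ be a TED trace. Its \emph{subtrace} $Z$ consists of the root, the nodes on level $d$ of $Y$, and their ancestors in $Y$. Call a leaf $v$ of $X$ \emph{intact} if $v_1,\ldots,v_d$ are all retained. The ancestors of a node in $Y$ are its retained ancestors in $X$, so the nodes on level $d$ of $Y$ are exactly the intact leaves. Thus $Z$ is the union of the root and the paths in $X$ from the root to the intact leaves. In particular, \emph{the subtrace is a pruning of $X$}.

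\section{Reconstructing trees in the TED model}\label{sec:main}

We first show that each node keeps a path to a leaf with probability bounded away from zero. We then describe the walk, and finally bound the number of traces needed for it to succeed.

\subsection{The probability of keeping a path to a leaf}

Call a non-root node $u$ \emph{alive} if, on some path from $u$ down to a leaf of $X$, all nodes including $u$ are retained. The following standard branching process estimate corresponds to~\cite[Lemma~1]{BR}.

\begin{lemma}\label{lem:alive}
Let $q<\frac{c}{c+1}$ and $k_{\min}>c$. There is $\theta\in(0,p]$, depending only on $c$ and $q$, such that every non-root node is alive with probability at least $\theta$.
\end{lemma}

\begin{proof}
The function $f(t):=p\,(1-(1-t)^{c+1})$ has $f(0)=0$ and $f'(0)=p(c+1)>1$. Hence there is $\theta\in(0,1)$ with $\theta\le f(\theta)\le p$. A leaf is alive with probability $p\ge\theta$. Any other non-root node is alive if it is retained and one of its first $c+1$ children is alive. By independence and induction from the leaves upwards, this has probability at least $f(\theta)\ge\theta$.
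\end{proof}

\subsection{Reading labels from a pruning}

Let $Z$ be a pruning of $X$, and let $v$ be a leaf of $X$ on level $\ell$. The \emph{walk towards $v$} starts at the root $z_0$ of $Z$ and performs the following step for $j=0,\ldots,\ell-1$.
\begin{quote}
If $z_j$ has exactly $k(v_j)$ children in $Z$, let $z_{j+1}$ be the one with $a_j(v)$ siblings to its left. Otherwise, give up.
\end{quote}
The walk \emph{succeeds} if it never gives up. It uses only $Z$ and the known shape of $X$.

\begin{lemma}\label{lem:walk}
The walk succeeds if and only if $Z$ contains the set $S_v$ of all children in $X$ of $v_0,\ldots,v_{\ell-1}$. In that case $z_j=v_j$ for all $j$.
\end{lemma}

\begin{proof}
We have $z_0=v_0$. If $z_j=v_j$, then the children of $z_j$ in $Z$ form a subsequence of the $k(v_j)$ children of $v_j$ in $X$. The walk continues exactly when this subsequence is the whole sequence, and then $z_{j+1}=v_{j+1}$.
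\end{proof}

\subsection{Finishing the proof of Theorem~\ref{thm:main}}\label{sec:finish}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Given $T$ traces, walk towards every leaf $v$ in every subtrace. Whenever the walk succeeds, copy the labels of $z_1,\ldots,z_d$ to $v_1,\ldots,v_d$. By Lemma~\ref{lem:walk}, all copied labels are correct. Every node lies on a root-to-leaf path, so it is enough to have one success for each leaf.

Fix a leaf $v$ and put $K:=k_{\max}d$, so that $|S_v|\le K$. Suppose that $v_1,\ldots,v_d$ are retained and that all other nodes of $S_v$ are alive. Then each node of $S_v$ lies on the path to an intact leaf, so it belongs to the subtrace, and the walk succeeds. These $|S_v|$ conditions are independent, because they concern disjoint sets of nodes: the single nodes $v_j$ and the subtrees hanging off the path. By Lemma~\ref{lem:alive}, each has probability at least $\theta$. Thus each trace gives a success with probability at least $\theta^K$.

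Let $C:=1+\log(1/\theta)$ and $T\ge e^{CK}$. Then $T\theta^K\ge e^K\ge n$ by~\eqref{eq:size}, so the probability that some leaf has no success is at most
\[
n(1-\theta^K)^T\le ne^{-n}.\qedhere
\]
\end{proof}

\section{Reconstructing trees in other deletion settings}\label{sec:other}

\subsection{AON deletion model, all trees}

\begin{proof}[Proof of Theorem~\ref{thm:aon}]
An AON trace is already a pruning of $X$, so we run the walks in the trace itself. For any leaf $v$, the trace contains $S_v$ if no node of $S_v$ is marked, and this has probability at least $p^{k_{\max}d}$. Lemma~\ref{lem:walk} and the last paragraph of Section~\ref{sec:finish}, with $\theta=p$, complete the proof.
\end{proof}

\subsection{TED deletion model, all deletion probabilities}

For large $q$, nodes far from the leaves are rarely alive. We then locate an intact path by counting all the retained nodes to its left. Such counts appear in the algorithm of~\cite[Section~3.1]{DRR} for large degrees, where they are rounded to estimate positions. We turn them into unbiased estimators instead, using the change of variables $w=(z-q)/p$ from~\cite{DOS,NP} once per level, in the manner of~\cite{BR}.

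\begin{lemma}\label{lem:filter}
For integers $k,s\ge1$ and $0\le a<k$, there is a function $g:\{0,\ldots,ks\}\to\mathbb{R}$ such that $|g|\le\exp\big(2\pi^2k/(p^2s)\big)$ and
\[
\E\big[g(\Bin(rs,p))\big]=\mathbf{1}\{r=a\}\qquad\text{for } r=0,\ldots,k-1.
\]
\end{lemma}

\begin{proof}
For $0\le t<k$ let $\varphi_t:=2\pi t/(ks)$ and $w_t:=(e^{i\varphi_t}-q)/p$. Define
\[
g(m):=\operatorname{Re}\,\frac1k\sum_{t=0}^{k-1}e^{-2\pi ita/k}\,w_t^m .
\]
We have $\E\big[w_t^{\Bin(rs,p)}\big]=(q+pw_t)^{rs}=e^{2\pi itr/k}$, and summing over $t$ gives the stated expectation. The bound on $|g|$ follows from $m\le ks$ and
\[
|w_t|^2=1+\frac{2q(1-\cos\varphi_t)}{p^2}\le1+\frac{\varphi_t^2}{p^2}\le\exp\left(\frac{4\pi^2}{p^2s^2}\right).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:allq}]
For $0\le j<d$, let $k_j$ be the number of children of a node on level $j$, and let $s_j$ be the number of nodes in the subtree rooted at one such child. Then $s_j\ge2^{d-1-j}$, so $\sum_jk_j/s_j\le2k_{\max}$.

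For a leaf $u$, let $M_j(u)$ be the number of retained nodes in the subtrees of $X$ rooted at the left siblings of $u_{j+1}$. Its law is $\Bin(a_j(u)s_j,p)$. The variables $M_0(u),\ldots,M_{d-1}(u)$ and the event that $u$ is intact concern disjoint sets of nodes, so they are independent. If $u$ is intact, then $M_j(u)$ can be read from the trace $Y$: it is the number of nodes strictly between $u_j$ and $u_{j+1}$ in the preorder traversal of $Y$.

Write $b(x)$ for the label of a node $x$. Fix a leaf $v$ and $1\le\ell\le d$, let $g_j$ be the function given by Lemma~\ref{lem:filter} for $(k,s,a)=(k_j,s_j,a_j(v))$, and set
\[
W:=p^{-d}\sum_{u\text{ intact}}b(u_\ell)\prod_{j=0}^{d-1}g_j(M_j(u)).
\]
The intact leaves are the nodes on level $d$ of $Y$, so $W$ can be computed from $Y$. Each leaf is intact with probability $p^d$, so independence and Lemma~\ref{lem:filter} give
\[
\E[W]=\sum_{u\text{ leaf}}b(u_\ell)\prod_{j=0}^{d-1}\mathbf{1}\{a_j(u)=a_j(v)\}=b(v_\ell),
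\qquad
|W|\le B:=np^{-d}e^{4\pi^2k_{\max}/p^2}.
\]
By Hoeffding's inequality, the average of $W$ over $T$ traces differs from $b(v_\ell)$ by $1/2$ or more with probability at most $2\exp(-T/(8B^2))$. Every non-root node is of the form $v_\ell$. Hence, for $T\ge nB^2$, rounding one such average per node recovers all labels with probability at least $1-2ne^{-n/8}$. Finally, $d\le\log_2n$ gives $nB^2\le\exp(C(k_{\max}+\log n))$ for some $C=C(q)$.
\end{proof}

\section{Conclusion}\label{sec:conclusion}

The theorems of~\cite{BR} follow from two facts. In a pruning, counting children certifies the position of a path. Moreover, the children that must be counted are all present with probability $\exp(-\mathcal{O}(k_{\max}d))$.

For a tree with all leaves on level $d$ and no assumption on $k_{\min}$ or $q$, every non-root node is still alive with probability at least $p^d$. Taking $\theta=p^d$ in Section~\ref{sec:finish} shows that $\exp(\mathcal{O}(k_{\max}d^2))$ TED traces suffice for each fixed $q<1$. Can $d^2$ be replaced by $d$ in this generality?

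\end{document}
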